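# Critical bursts in sparse neuronal networks of large fixed mean degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the statistics of population bursts in the cortical model of Lee, Lopes and Goltsev from its microscopic dynamics. The network has $N$ excitatory and inhibitory neurons on a quenched directed random graph. We assume that its rate equations have a nondegenerate saddle-node bifurcation, and that the mean degree is fixed but sufficiently large for the given rate equations. Each sample then has its own critical point, with Gaussian scatter of order $N^{-1/2}$. When the noise intensity is raised through this point at a rate of order $1/N$, the jump of activity obeys a Tracy–Widom law. If the saddle-node lies on an invariant circle, then in a window of width $N^{-2/3}$, and on the time scale $N^{1/3}$, the bursts converge to the spikes of one noisy quadratic integrate-and-fire neuron. In that case, at the critical point of the rate equations, asymptotically half of the samples burst regularly and half stay silent for a stretched-exponential time.

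---

Networks of excitatory and inhibitory neurons can pass from quiet activity to large, slow oscillations through a saddle-node bifurcation. Lee, Lopes and Goltsev [1] found such a transition in a cortical model on a sparse random graph driven by shot noise. They proposed the frequency as its order parameter and noted that the whole network resembles a single excitable neuron. Near the transition their simulations showed almost identical bursts at random times. They attributed the bursts to finite size and left their mechanism and statistics open. Later work [2,3] described them through the rate equations, and in [2] finite size is represented by an added white noise and a scaling hypothesis.

Rate equations of this kind are exact when $N\to\infty$ at a fixed time, because the graph is locally a tree [4,5]. That argument ends at times of order $\log N$, whereas critical bursts are separated by a power of $N$. Critical dynamics has been treated rigorously for all-to-all coupling [6,7], and the exponents $1/3$ and $2/3$ occur at the spinodal of the mean-field Potts model [8]. The fluctuation theorems [9,10] for random graphs concern diverging degrees and bounded times. We know of no derivation of burst statistics at fixed mean degree. There the quenched disorder survives as $N\to\infty$, the dynamics is not reversible, and inhibition rules out monotone couplings.

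Here we give such a derivation for every sufficiently large fixed mean degree. It turns the analogy between network and neuron into a limit theorem. It also shows that the transition in one sample is much narrower than the scatter between samples, a scenario proposed for disordered systems in [11]. The limiting neuron [12], its firing rate [13] and the Riccati description of the Tracy–Widom laws [14] are known. What is new is their derivation from the network.

*Model.* There are $N_a=g_aN$ neurons of type $a\in\{e,i\}$, with $g_e,g_i>0$. Each edge $u\to v$, $u\ne v$, is present independently with probability $c/N$. The graph $G$ is drawn once.

We use the continuous-time form of the rules of [1]. Neuron $v$ has state $X_v\in\{0,1\}$ and is updated at rate $\mu_v$, where $\mu_e=1$ and $\mu_i=\alpha$. At an update each active presynaptic neuron delivers a spike with probability $p=\tilde c/c$. If $k$ excitatory and $l$ inhibitory spikes arrive, $v$ is set to $1$ with probability $h_n(k,l)$, and to $0$ otherwise.

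In [1], $h_n(k,l)$ is the probability that these spikes and a shot noise of intensity $n$ together reach the threshold. We use only that $0<h_n(0,0)<1$, and that $h_n$ is smooth in $n$ with derivatives bounded uniformly in $k,l$.

For $m\in[0,1]^N$, let $F_v(m,n)$ be the mean of $h_n$ when each $u\to v$ delivers a spike independently with probability $pm_u$. It is affine in each $m_u$ and lies in $(0,1)$. In configuration $x$, neuron $v$ flips at rate $\pi_v(x)=\mu_v|F_v(x,n)-x_v|$.

*Rate equations.* Let $\Psi(\rho_e,\rho_i,n)$ be the mean of $h_n$ at independent Poisson counts with means $g_a\tilde c\rho_a$. The rate equations for the active fractions are
$$\dot\rho_a=\mu_a\,[\Psi(\rho_e,\rho_i,n)-\rho_a].\tag{1}$$
They depend on $\tilde c$ but not on $c$. We keep them fixed and consider two hypotheses.

**(F)** At $\rho_e=\rho_i=\rho_c$ and $n=n_c$,
$$\Psi=\rho_c,\quad \Psi_e+\Psi_i=1,\quad \Psi_n>0,\quad \Psi''>0,\quad \gamma_0:=\alpha\Psi_e+\Psi_i>0 .$$
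Subscripts denote partial derivatives, and $\Psi''=d^2\Psi(\rho,\rho,n_c)/d\rho^2$.

The linearization of (1) then has eigenvalues $0$ and $-\gamma_0$. With $\bar\mu=\alpha/\gamma_0$, the corresponding coordinates and the normal form coefficients are
$$\xi=\bar\mu\sum_a\frac{\Psi_a}{\mu_a}(\rho_a-\rho_c),\quad \zeta=\rho_e-\rho_i,\quad b_1=\bar\mu\Psi_n,\quad b_2=\tfrac12\bar\mu\Psi''.$$

**(S)** At $n=n_c$, the orbit leaving the fixed point on the side $\xi>0$ returns to it from the side $\xi<0$, tangentially to $\zeta=0$.

The value $n_c$ is the $n_{c2}$ of [1]. Hypothesis (F) describes both transitions reported there at this point, and (S) selects the onset of oscillations. The evidence for them at the parameters of [1] is numerical. We take them as assumptions on the planar system (1).

Fix a small $\kappa>0$. The network is *reset* when $|\xi+\kappa/4|\le\kappa/20$ and $|\zeta|\le\kappa^{3/2}/2$. A *burst* occurs at the first time after a reset at which $\xi\ge\kappa/2$. The network starts in any reset configuration, and $t_1<t_2<\dots$ are the burst times.

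In all theorems, $\kappa$ is sufficiently small, $c\ge c_0$ is fixed, and $N\to\infty$. The threshold $c_0$ depends on $\kappa$ and on $h,\tilde c,g_a,\alpha$. Limits in law for the dynamics hold conditionally on $G$, in probability over $G$.

*Critical point of a sample.* Let $\mathbb T$ be the local limit of $G$, a directed Poisson tree with root $o$. Start the dynamics on $\mathbb T$ at $n=n_c$ from independent states of mean $\rho_c$. We show below that it converges to a stationary process. For this process put $m_o=\mathbb E[X_o|\mathbb T]$. For a root of type $a$ put $C_a(t)=\mathbb E\,\mathrm{Cov}(X_o(0),X_o(t)\,|\,\mathbb T)$. The constants
$$\sigma^2=\frac{\mathrm{Var}\,m_o}{\Psi_n^2}\sum_a\frac{\Psi_a^2}{g_a},\qquad D=\bar\mu^2\sum_a\frac{\Psi_a^2}{g_a}\int_{-\infty}^{\infty}C_a(t)\,dt\tag{2}$$
are finite and positive.

Let $n_G$ be the largest $n\in[n_c-\kappa,n_c+\kappa]$ for which $m=F(m,n)$ has a solution whose population means satisfy $|\xi|\le\kappa/2$, $|\zeta|\le\kappa$.

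**Theorem 1.** Under (F), $n_G$ exists with probability tending to one, and $Z_N=\sqrt N(n_G-n_c)$ converges in law to $\mathcal N(0,\sigma^2)$.

*Bursts.* Consider the quadratic integrate-and-fire neuron
$$dY=(b_1\lambda(s)+b_2Y^2)\,ds+\sqrt D\,dW.\tag{3}$$
It starts at $-\infty$, spikes on reaching $+\infty$, and then restarts at $-\infty$.

**Theorem 2.** Assume (F) and (S). Let $n(t)=n_G+N^{-2/3}\lambda(N^{-1/3}t)$ with $\lambda$ Lipschitz. Then the point process $\{N^{-1/3}t_k\}$ converges in law to the spike train of (3). For the first burst, (F) suffices.

For constant $\lambda$ the limit is a renewal process. By the classical passage-time formula [13], its frequency is
$$\frac{(b_2^2D/2)^{1/3}}{\pi^2\,[\mathrm{Ai}^2(z)+\mathrm{Bi}^2(z)]},\qquad z=-b_1\lambda\Big(\frac{4}{b_2D^2}\Big)^{1/3}.$$
This is the scaling function of the order parameter proposed in [1]. It is visible only when the noise is tuned to the sample, as the next theorem shows.

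**Theorem 3.** Assume (F) and (S), and let $n=n_c+uN^{-1/2}$ with $u$ fixed. With probability tending to one, the following holds. If $Z_N<u$, then for each fixed $k$,
$$t_k=(1+o(1))\,\frac{k\pi N^{1/4}}{\sqrt{b_1b_2(u-Z_N)}} .$$
If $Z_N>u$, then $t_1>\exp(N^{1/5})$. At $n=n_c$ each case has limiting probability $1/2$.

*Hysteresis.* The last theorem does not need (S), so it also locates the upward jump at the first-order transition. As in [14], $\mathrm{TW}_\beta$ is minus the lowest Dirichlet eigenvalue of $-d^2/dx^2+x+2\beta^{-1/2}W'(x)$ on $[0,\infty)$.

**Theorem 4.** Assume (F), and let $n(t)=n_c-N^{-1/3}+\lambda_1t/N$ with $\lambda_1>0$. Then, in law,
$$N^{2/3}\,[n_G-n(t_1)]\ \longrightarrow\ \Big(\frac{\lambda_1^2}{b_1b_2}\Big)^{1/3}\mathrm{TW}_\beta,\qquad \beta=\frac{4b_1\lambda_1}{b_2D}.$$

*Method and notation.* Let $\phi_t$ be the flow of the $N$ equations
$$\dot m=\mu\,[F(m,n)-m].$$
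We show that near the transition it has a single slow mode. We then follow the value that this mode would reach if the current configuration were evolved by $\phi$ for a time of order $\log N$. Projecting along a deterministic flow is an idea used by Katzenberger [15]. Here the dimension grows with $N$ and each neuron makes jumps of order one, so the Itô correction could be of order one. It is small because $F_v$ is affine in each variable: only pairs of walks that separate and meet again contribute.

Norms $\|\cdot\|_q$ and the product $\langle\cdot,\cdot\rangle$ refer to the uniform probability measure on neurons. The projection $\Pi$ replaces a vector by its two population means, and $Q=1-\Pi$. The projection $I_a$ restricts to population $a$, and $\mathbf 1_v$ is the indicator of $v$. The matrix $H$ has all entries $1/N$. We put $B_{vu}=1/c$ if $u\to v$, and $B_{vu}=0$ otherwise. For $v$ of type $a$ let $\ell^0_v=\bar\mu\Psi_a/(g_a\mu_a)$, so that $\xi=\langle\ell^0,m-\rho_c\rangle$.

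We choose a small absolute constant $\epsilon$, then $\kappa$, then $c$. Constants $C$ do not depend on $\kappa$, $c$ or $N$, and $o_c(1)$ is small for large $c$, uniformly in large $N$. We also use the following conventions.

- The exponent $q+$ is given by $1/(q+)=1/q-\epsilon$.
- $\|\cdot\|_*$ is a norm whose $1/q$ is an absolute multiple of $\epsilon$. The multiple may grow at each of finitely many uses of Hölder's inequality.
- $A\prec A'$ means $A\le N^{C_0\epsilon}A'$ for large $N$, with $C_0$ absolute. We take $\epsilon$ so small that always $C_0\epsilon<1/100$.

Set $\gamma=\frac14\min(1,\alpha,\gamma_0)$, $T=\gamma^{-1}\log N$, $\eta=c^{-\epsilon/4}$ and $R=\lceil\log N/\log(1/\eta)\rceil$. Then $C^R\prec1$ and $e^{C\kappa T}\prec1$.

*Random graph.* Derivatives of $F$ in $m$ satisfy
$$|F_v^{(j)}[\delta_1,\dots,\delta_j]|\le C\prod_{k\le j}(B|\delta_k|)_v,\qquad j\le3,\tag{4}$$
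also after differentiation in $n$. For $u\to v$, the entry $\partial_uF_v$ is $p$ times a mean increment of $h_n$, computed without the spike of $u$. Including that spike changes the mean by at most $2p$. So every Jacobian $F'$ belongs to the convex class $\mathcal J$ of matrices
$$J=\tilde c\Big(\sum_a\mathrm{diag}(\theta_a)BI_a+B'\Big),\qquad |\theta_a|\le1,\quad |B'|\le2pB\ \text{ entrywise}.$$
Put $K=H+\sum_{0\le k<R}B^k$ and $\Xi_v=\sum_w\sum_{u\ne u'}B_{wu}B_{wu'}K_{uv}K_{u'v}$.

**Lemma 1.** With probability at least $1-N^{-0.9}$, the following hold for all $J_1,J_2,\ldots\in\mathcal J$ and $2\epsilon\le1/q\le1-\epsilon$.

(a) $\|J_1Q\cdots J_kQ\|_{q+\to q}\le\eta^k$ for all $k\ge1$, and $\|B-H\|_{q+\to q}\le\eta$.

(b) $\|B^k\|_{q+\to q}+\|B^k1\|_{1/\epsilon}\le C^k$ for $1\le k\le R$. All entries of $J_1\cdots J_R$ have modulus $\prec1/N$.

Moreover, (c) $\mathbb E\,\mathrm{tr}(BK)\prec1$ and $\mathbb E\sum_v\Xi_v\prec1$.

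*Proof.* We first count walks. Let $\omega_v=\max(1,\deg v/4c)$, counting edges in both directions, and let $\Omega=\mathrm{diag}(\omega)$. Give a walk of length $k$ the weight $c^{-k}\prod\omega_u^4$, with the product over its distinct vertices. Let $W_k(v)$ be the total weight of the walks ending at $v$.

Fix $j=\lceil\epsilon^{-2}\rceil$. The moment $\mathbb E\|W_k\|_j^{jl}$ involves $l$ uniform roots and $j$ backward walks from each. Suppose $\Sigma=jl(k+1)\le\frac12\log N$, and reveal the walks step by step. A *collision* is a root or a new edge that lands on an old vertex.

A walk can branch off the revealed graph once, and once more after each collision. With $x$ collisions in all, no vertex therefore has more than $(j+1)(x+1)$ revealed incoming edges. Apart from the factors $\omega$, a step contributes at most $1$ if it reaches a new vertex. It contributes at most $(j+1)(x+1)/c\le x+1$ along an old edge, and at most $\Sigma/N$ at a collision. Since $\omega_u^4\le e^{\deg u/c}$, the factors $\omega$ have conditional mean at most $e^{6\Sigma}$. The terms with $x$ collisions thus sum to at most
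$$e^{6\Sigma}(\Sigma^2/N)^x(x+2)^\Sigma\le e^{7\Sigma}(\Sigma^2e^\Sigma/N)^x .$$

The same count proves (c). Each term there is a sum over $N$ roots, and it either contains an entry $1/N$ of $H$ or forces a collision.

Taking $l$ maximal, Markov's inequality gives $\|W_k\|_j\le e^{15(k+1)}$ for all $k\le R$, outside probability $O(R/N^2)$. The same holds for walks starting at $v$. By Hölder's inequality, a nonnegative matrix whose row and column sums have $L^j$ norm at most $A$ has norm at most $A$ from $L^{q'}$ to $L^q$ when $1/q-1/q'\ge1/j$. Hence
$$\text{the matrix of weights of length-$k$ walks has norm}\le e^{15(k+1)}\quad\text{if } 1/q-1/q'\ge\epsilon^2.\tag{5}$$
This gives the first part of (b).

Next we use the theorem of Le, Levina and Vershynin [16]. Take a graph on $N'$ vertices with independent edges of probabilities at most $d/N'$. Reduce the edge weights at any $10N'/d$ vertices so that all weighted degrees are at most $d'$. With probability $1-1/N'$, every resulting matrix is within $C(\sqrt d+\sqrt{d'})$ of the mean adjacency matrix in operator norm.

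By Chebyshev's inequality, at most $N/c$ vertices have $\omega_v>1$, outside probability $O(1/N)$. Applying the theorem to the bipartite double of $G$ gives
$$\|\Omega^{-1}(B-H)\Omega^{-1}\|_{2\to2}\le Cc^{-1/2}.\tag{6}$$

We remove the factors $\Omega^{-1}$ by interpolation. Let $L=\lfloor\log N/(40\log c)\rfloor$. Two directed cycles of length at most $L$ meet with probability $O(L^3(2c)^{2L}/N)$, so we may assume that they are disjoint. Call their edges *short*.

For $J\in\mathcal J$, let $J^{\rm s}$ keep only the entries on short edges, so that $\|J^{\rm s}\|_{2\to2}\le C/c$. Let $M=J-\tilde c\sum_a\mathrm{diag}(\theta_a)HI_a$. Then $JQ=MQ$. Define
$$M(z)=\Omega^z(M-J^{\rm s})\Omega^z+J^{\rm s},$$
and consider $M_1(z)Q\cdots M_k(z)Q$ for $1\le k\le L$. On $\mathrm{Re}\,z=-1$ its $L^2$ norm is at most $(Cc^{-1/2})^k$, by (6).

On $\mathrm{Re}\,z=\epsilon/(1-\epsilon)$, take absolute values of all entries and expand, using $|Q|\le1+CH$. Each term is a product of sums over walks, separated by factors $H$, which map $L^1$ to $L^\infty$. A walk of length at most $L$ can enter a vertex by a non-short edge only at its first visit. It can leave by such an edge only at its last visit. So each vertex of a walk collects at most $\omega^4$, and (5) bounds the norm by $C^k$.

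Stein's interpolation theorem [17] now bounds the product at $z=0$ by $c^{-\epsilon k/3}$, from $L^{q'}$ to $L^q$. This holds when $1/q$ and $1/q'$ lie in $[\epsilon/2,1-\epsilon/2]$ and $1/q-1/q'\ge\epsilon^2$. A block of $L$ factors therefore has norm at most $N^{\epsilon^2}c^{-\epsilon L/3}\le\eta^L$ on $L^q$ itself. Splitting into blocks proves (a) for all $k$. The argument for $B-H$ is the same, with $k=1$.

Finally,
$$J_1\cdots J_R=J_1Q\cdots J_RQ+\sum_{k\le R}J_1\cdots J_k\,\Pi\,J_{k+1}Q\cdots J_RQ .$$
Apply this to $\mathbf 1_v$ with $1/q=1-\epsilon$. The bounds $\|\mathbf 1_v\|_{q+}\prec1/N$, $\eta^R\le1/N$ and $\|B^k1\|_\infty\prec1$ give the rest of (b). ∎

From now on we work on the event of Lemma 1, unless an expectation over $G$ is taken. It has two consequences.

First, the spike counts at $v$ are within $Cp(B1)_v$ in total variation of Poisson variables with means $\tilde c(BI_am)_v$. By (a), uniformly in $m\in[0,1]^N$,
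$$\Pi F=\Psi+O(\eta),\qquad \Pi F'\Pi=\nabla_\rho\Psi+O(\eta),\qquad \Pi\,\partial_nF=\Psi_n+O(\eta).\tag{7}$$
The right sides are evaluated at $(\Pi m,n)$.

Second, suppose that $\delta=f+J\delta$, or that $\delta_t=f_t+\int_0^t\mu e^{-\mu(t-s)}J_s\delta_s\,ds$, with matrices in $\mathcal J$. Iterating $R$ times and using (b),
$$|f|\prec\mathbf 1_v+\tfrac1N\ \text{ and }\ \|\delta\|_1\prec\tfrac1N\quad\Longrightarrow\quad|\delta_u|\prec K_{uv}\ \text{ for all }u.\tag{8}$$

*Slow mode.* Let $\mathcal U=\{|\xi|,|\zeta|\le\kappa\}$.

**Lemma 2.** Let each $J_t$ be an average of Jacobians at points with $\Pi m\in\mathcal U$ and $|n-n_c|\le\kappa$. Let $\dot\delta=\mu(J_t-1)\delta+f_t$ and $\xi_t=\langle\ell^0,\delta_t\rangle$. For $2\epsilon\le1/q\le1-2\epsilon$,
$$|\dot\xi_t-\langle\ell^0,f_t\rangle|\le C\kappa\|\delta_t\|_q,\tag{9}$$
$$\|\delta_t\|_q\le C\Big(|\xi_t|+e^{-\gamma t}\|\delta_0\|_{q+}+\sup_{s\le t}e^{-\gamma(t-s)}\|f_s\|_{q+}\Big).\tag{10}$$

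*Proof.* By (7) and Lemma 1(a), $\Pi\delta$ obeys the linearization of (1) at the saddle-node, with source $\Pi f$ and error $O(\kappa\|\delta\|_q)$. This gives (9). It also gives $|\dot\zeta_t+\gamma_0\zeta_t|\le C\kappa\|\delta_t\|_q+C\|f_t\|_1$ for the other coordinate of $\Pi\delta$.

The vector $Q\delta$ evolves under $\mu(QJ_tQ-1)$, with source $Q(\mu J_t\Pi\delta+f)$. Since $\mu$ commutes with $Q$, Lemma 1(a) bounds the $k$th term of the Dyson series by $2e^{-t\min\mu}(\eta t\max\mu)^k/k!$. The propagator thus has norm at most $2e^{-2\gamma t}$ from $L^{q+}$ to $L^q$.

Let $E$ be the sum of the last two terms in (10), and let $A=\sup_{s\le t}e^{-\gamma(t-s)}(|\xi_s|+|\zeta_s|)$. We obtain $\|\delta_s\|_q\le Ce^{\gamma(t-s)}(A+E)$. Integrating $\xi$ backward from $t$ and $\zeta$ forward from $0$ gives $A\le|\xi_t|+C\kappa A+CE$. For small $\kappa$ this proves (10). ∎

*Steady states.* For $|y|\le\kappa/2$ consider the equations
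$$m=F(m,n),\qquad\langle\ell^0,m-\rho_c\rangle=y,\tag{11}$$
with $\Pi m\in\mathcal U$ and $|n-n_c|\le\kappa$. If $\delta=J\delta+\nu\,\partial_nF+f$, apply Lemma 2 to the constant solution $\delta$ and let $t\to\infty$. Since $\langle\ell^0,\mu\partial_nF\rangle=b_1+O(\kappa)$, we get
$$|\nu|+\|\delta\|_q\le C\big(|\langle\ell^0,\delta\rangle|+\|f\|_{q+}\big).\tag{12}$$
This also holds for derivatives averaged along a segment. Hence (11) has at most one solution, and its linearization is invertible.

For existence, deform $F$ linearly into $\Psi(\Pi m,n)$. At that end the solution is $m=\rho_c+y$ with $n=n^0(y)=n_c-b_2y^2/b_1+O(y^3)$. The proof of (12) is unchanged along the deformation. Solutions stay in $(0,1)^N$, and by (7) their means and $n$ stay within $C\eta$ of these values. The solution therefore continues to a solution $(m(y),n(y))$ of (11).

Differentiate (11) three times and use (4) and (12). The first three derivatives of $n(y)$, and of $m(y)$ in $\|\cdot\|_*$, are bounded by $C$. As $|n-n^0|\le C\eta$, the first two derivatives of $n-n^0$ are $o_c(1)$. So $n(y)$ is uniformly concave, with maximum $n_G$ at a point $y_G=o_c(1)$.

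Put $m^G=m(y_G)$, $r=m'(y_G)$ and $\mathcal L=\mu(F'(m^G,n_G)-1)$. Then $\mathcal Lr=0$ and $\langle\ell^0,r\rangle=1$. For $\delta_s=e^{s\mathcal L}\delta_0$, apply (10) to the solution $s\mapsto\delta_s-\xi_tr$:
$$\|\delta_t-\xi_tr\|_q\le Ce^{-\gamma t}(\|\delta_0\|_{q+}+|\xi_t|).$$
For $\mathcal L$ the factor $C\kappa$ in (9) is $o_c(1)$. So $\xi_t$ converges exponentially to a limit $\langle\ell,\delta_0\rangle$. Taking $q$ near $1$ and using duality,
$$\mathcal L^{\top}\ell=0,\qquad\langle\ell,r\rangle=1,\qquad\|\ell-\ell^0\|_*=o_c(1).$$
In particular $\ell$ may replace $\ell^0$ in (10) when $1/q\le1-3\epsilon$. Define, at $(m^G,n_G)$,
$$b_1^G=\langle\ell,\mu\,\partial_nF\rangle,\qquad b_2^G=\tfrac12\langle\ell,\mu F''[r,r]\rangle .$$
Differentiating (11) twice gives $n''(y_G)=-2b_2^G/b_1^G$.

We now compare $n(y)$ with $n^0(y)$ by a cavity argument. Fix $y$. Let $(m^v,n^v)$ solve (11) for the graph $G^v$ with the edges into $v$ removed. The construction above covers this case, since deleting a row preserves $\mathcal J$. Whenever a solution fails to exist uniquely, we assign the value $(\rho_c,n_c)$.

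Put $\delta=m-m^v$, $\nu_v=n-n^v$ and $\Delta_v=F_v(m^v,n^v)-h_{n^v}(0,0)$. Then
$$\delta=F(m,n)-F(m^v,n^v)+\Delta_v\mathbf 1_v .\tag{13}$$
By (12) and (8), $|\nu_v|+\|\delta\|_1\prec1/N$ and $|\delta_u|\prec K_{uv}$.

Let $\hat F_v$ be $F_v(m^v,n^v)$ minus its conditional mean given $G^v$. By Poisson approximation that mean is $\Psi(\Pi m^v,n^v)+O(1/N)$. Let $d_a=(\Pi m)_a-\Psi(\Pi m,n)$. The bounds on $\delta$ and Lemma 1(c) give
$$\mathbb E\Big|d_a-\frac1{N_a}\sum_{v\in a}\hat F_v\Big|=O(N^{-0.9}).\tag{14}$$
The corresponding quantity $d_a^v$ for $G^v$ satisfies $\mathbb E[\hat F_vd_a^v]=0$, and $|d_a-d_a^v|\prec1/N$. Therefore $\mathbb E\,d_a^2=O(N^{-0.9})$.

The implicit function theorem for the population means gives $|n(y)-n^0(y)|\le C|d|$. Use this at $y=\pm N^{-0.15}$ in a central difference for $n'(0)$. Since $|y_G|\le C|n'(0)|$, we obtain
$$\mathbb E\,y_G^2+\mathbb E|n_G-n(0)|=O(N^{-0.6}).\tag{15}$$
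The bound on third derivatives also gives $b_2^G/b_1^G\to b_2/b_1$ in probability.

*Flow near the saddle-node.* Let $\nu=n-n_G$ satisfy $|\nu|\le2N^{-1/3}$. Call $x\in[0,1]^N$ *confined up to $t$* if $\Pi\phi_s(x)\in\mathcal U$ for $s\le t$. Put
$$y_t=\langle\ell,\phi_t(x)-m^G\rangle,\qquad\Theta(x,n)=y_T,\qquad\ell^S(x)=\phi_S'(x)^{\top}\ell^0 .$$
Call $x$ *central* if it is confined up to $T$ and $|\Theta|\le T^{-2}$.

**Lemma 3.** Let $x$ be confined up to $t\le T$.

(a) $\dot y_t=b_1^G\nu+b_2^Gy_t^2+O(|y_t|^3+|y_t\nu|+\nu^2+e^{-\gamma t})$.

(b) If $f=\langle\psi,\phi_t(x)\rangle$ with $\|\psi\|_\infty\prec1$, then $|\partial_nf|\prec1$, $|\partial_vf|\prec1/N$ and $|\partial_v^2f|\prec\Xi_v/N$.

(c) If $x$ is central, then for $S\le T$,
$$\|\phi_S(x)-m^G\|_*\le C(e^{-\gamma S}+T^{-2}),\qquad\|N\nabla\Theta-\ell^S(x)\|_2\le C(e^{-\gamma S}+T^{-1}).$$

*Proof.* (a) Let $\delta_s=\phi_s(x)-m^G$. Lemma 2 gives
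$$\|\delta_s\|_*\le C(|y_s|+|\nu|+e^{-\gamma s}).\tag{16}$$
Also $|\dot y_s|\le C\kappa\|\delta_s\|_*+C|\nu|$. Gronwall's inequality, run backward, then gives
$$|y_s|\le Ce^{\gamma(t-s)/4}(|y_t|+|\nu|)+Ce^{-\gamma s}.$$

By (4), $\dot\delta=\mathcal L\delta+g$ with $\|g\|_*\le C(\|\delta\|_*^2+|\nu|)$. The vector $w=\delta-yr$ satisfies $\langle\ell,w\rangle=0$ and $\dot w=\mathcal Lw+g-\langle\ell,g\rangle r$. So (10) yields $\|w_t\|_*\le C(y_t^2+|\nu|+e^{-\gamma t})$. Insert $\delta=yr+w$ in the second-order Taylor expansion of $\dot y=\langle\ell,g\rangle$ to get (a).

(b) By (9) and (10), the propagator of the linearized flow has norm at most $Ce^{C\kappa T}$ from $L^{q+}$ to $L^q$. Taking $q$ near $1$, its norm on $L^1$ is $\prec1$. This proves the first two bounds.

By (8), $\delta_s=\partial_v\phi_s(x)$ satisfies $|\delta_{s,u}|\prec K_{uv}$. The second derivative solves the linearized equation with source $\mu F''[\delta_s,\delta_s]$. Since $\partial_u^2F_w=0$, this source has $L^1$ norm $\prec\Xi_v/N$.

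(c) By (a), $|\dot y_s|\le C(y_s^2+|\nu|+e^{-\gamma s})$. A continuity argument backward from $T$ gives $|y_s|\le C(e^{-\gamma s}+T^{-2})$ for $s$ above a constant. For smaller $s$ this bound is trivial. With (16), the first claim follows.

Now let $\delta_s=\phi_s'(x)\delta_0$ with $\|\delta_0\|_2=1$, and let $z_s=\langle\ell,\delta_s\rangle$. Use exponents with $1/q=1/2+O(\epsilon)$. By (10), $\|\delta_s\|_q\le C(|z_s|+1)$. Hence $\dot\delta=\mathcal L\delta+g$ with
$$\|g_s\|_q\le C(e^{-\gamma s}+T^{-2})(|z_s|+1).$$
As $\dot z=\langle\ell,g\rangle$, the function $z$ is bounded and $|z_T-z_S|\le C(e^{-\gamma S}+T^{-1})$. Applying (10) to $\delta-zr$ gives the same bound for $|\langle\ell^0,\delta_S\rangle-z_S|$. Duality finishes the proof. ∎

*Local equilibrium.* Call a vector *quasi-local* if it can be approximated in $L^2$, uniformly in large $N$ and in the configuration, by bounded functions of neighborhoods of bounded radius. Lemma 1(b), applied in blocks, bounds all powers of $B$ exponentially. The Picard and Dyson series then show that $\phi_S(x)$ and $\ell^S(x)$ are quasi-local for fixed $S$. At fixed times we may replace $n=n_c+o(1)$ by $n_c$. Put $\Gamma_S(x)=\langle\pi(x),\ell^S(x)^2\rangle$, which is bounded for fixed $S$.

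**Lemma 4.** The stationary process in (2) exists, and $0<\sigma^2,D<\infty$. The following hold, with limits in $N$ taken in probability.

(a) The vector $m^G$ is quasi-local, with limit $m_o$. If $f_v$ is a bounded quasi-local function of $v$ and its ancestors, then $\langle\ell-\ell^0,f\rangle\to0$. Hence $b_1^G\to b_1$ and $b_2^G\to b_2$.

(b) $\displaystyle\lim_{S\to\infty}\limsup_{t\to\infty}\limsup_{N\to\infty}\ \sup_{x\ \rm central}|\mathbb E_x\Gamma_S(X(t))-D|=0$.

*Proof.* On a tree the inputs of a neuron are independent, so $\mathbb E_xX(t)=\phi_t(x)$. Let $X^\circ$ start from independent states of mean $\rho_c$. On $\mathbb T$, Poisson thinning shows that its mean activities solve (1), so they remain $\rho_c$. The law of large numbers for local functions and (10) now give, for fixed $s$ and $t$,
$$\|\phi_s(x)-m^G\|_*\le Ce^{-\gamma s}+o(1)\tag{17}$$
when $x\equiv\rho_c$ or $x=X^\circ(t)$. By Lemma 3(c), the same holds for central $x$. In particular $m^G$ is quasi-local.

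We show that the means in (17) determine all local statistics. To find the state of a neuron, go back to its last update and query the presynaptic neurons whose synapses would have transmitted. Start with queries at time $t$ to all neurons in a fixed ball around a uniform root. In the local limit, the ancestors outside the ball form disjoint trees.

Two queries to one neuron either lead to the same update and merge, or produce on average $cp^2=\tilde c^2/c<1/2$ pairs of queries to a common input. So at a large depth $k$, with probability near one, no neuron is queried twice. The number of queries at that depth and their time lags are tight, uniformly in $t$. The answers are independent Bernoulli variables with means $\phi_s(x)_u$, up to an error $o(1)$ as $N\to\infty$.

Ball sizes are uniformly integrable. By (17), replacing these means by $m^G_u$ therefore causes an error that vanishes as $t\to\infty$, uniformly in $x$. This constructs the stationary process $X$ on $\mathbb T$. It also shows that, for central $x$, $\mathbb E_x\Gamma_S(X(t))$ approaches
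$$D_S=\mathbb E[\pi_o(X)\,\ell_o^S(X)^2].$$
By (17), the proof of Lemma 3(c) applies to $X^\circ(t)$ on any fixed time interval. Hence $D_S$ converges as $S\to\infty$.

To bound $C_a(t)$, run the explorations from times $0$ and $t$ with independent randomness. The covariance is at most twice the probability that they inspect the same clock at the same time. On average $(cp^2)^k$ neurons at depth $k$ are queried by both. To overlap there, the later exploration must go back a time $t$ in $k+1$ waiting times. So $|C_a(t)|\le Ce^{-\gamma t}\sum_k(2cp^2)^k$ for $t\ge0$, and $C_a$ is integrable.

It remains to identify $\lim D_S$. On $\mathbb T$ we have $\ell^S=\psi(0)$, where $\psi(S)=\ell^0$ and
$$-\dot\psi_u=-\mu_u\psi_u+\sum_{w:\,u\to w}\mu_wJ_{wu}(s)\,\psi_w,\qquad J(s)=F'(\phi_s(X)).$$
Because $F_w$ is affine in $m_u$, the entry $J_{wu}$ depends only on the other input branches of $w$. The summands therefore form a Poisson family, independent of the state and ancestors of $u$. Given the types, $J_{wu}$ is independent of $\psi_w$ and has mean $\Psi_a/(g_ac)$ for $u$ of type $a$. Since $\Psi_e+\Psi_i=1$, it follows that
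$$\mathbb E[\psi_u(s)\mid u\text{ and its ancestors}]=\ell_u^0 .\tag{18}$$

The same holds with $\phi_t(\rho_c)$ in place of $X$. As $\ell$ is approximated by $\ell^S(\phi_t(\rho_c))$ for $t\gg S\gg1$, this proves (a).

Let $\chi_w(s)=\partial_o\phi_s(X)_w$. The vector $\psi_w$ enters $\psi_o(0)$ integrated against the signed measure $(\dot\chi_w+\mu_w\chi_w)\,ds$, or against a unit mass at $0$ if $w=o$. In both cases the total mass is $\partial_oA_w^S$, where
$$A_w^S(x)=\phi_S(x)_w+\mu_w\int_0^S\phi_s(x)_w\,ds .$$
The second moment of a Poisson sum is its squared mean plus the mean sum of its squared terms. Apply this generation by generation, using (18). The remainder vanishes factorially, and we obtain
$$D_S=\mathbb E\sum_w\pi_o\,(\ell_w^0\,\partial_oA_w^S)^2=\mathbb E\Big[(\ell_o^0)^2\sum_u\pi_u(\partial_uA_o^S)^2\Big].$$
The second equality is the mass transport principle.

The last sum, at horizon $S-s$, is the bracket density at time $s$ of the Doob martingale of $X_o(S)+\mu_o\int_0^SX_o$. Therefore
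$$\int_0^SD_s\,ds=\mathbb E\Big[(\ell_o^0)^2\,\mathrm{Var}\Big(X_o(S)+\mu_o\!\int_0^S\!X_o\ \Big|\ \mathbb T,X(0)\Big)\Big].$$
By (17), dropping the conditioning on $X(0)$ changes this by $O(1)$. Dividing by $S$ gives $\lim D_S=D$, which proves (b).

By (18) and Jensen's inequality, $D\ge\mathbb E[\pi_o(\ell_o^0)^2]>0$. Finally, if $m_o$ were constant, $F_o(\rho_c,n_c)$ would not depend on the numbers of inputs. Induction on those numbers would make $h_{n_c}$ constant, contradicting (F). So $\sigma^2>0$. ∎

*Proof of Theorem 1.* By (15) it suffices to treat $Z=\sqrt N(n(0)-n_c)$. Take $y=0$ in the cavity argument. Expanding the definition of $d$ gives
$$b_1(n(0)-n_c)=-\langle\mu\ell^0,d\rangle+O(|d|^2).$$
By (14), $b_1Z=-N^{-1/2}\sum_v\mu_v\ell_v^0\hat F_v+o(1)$ in $L^1$.

Let $f(z)=e^{i\theta z}$. The variable $Z-\sqrt N\nu_v$ is a function of $G^v$, and $|\nu_v|\prec1/N$ outside probability $N^{-0.9}$. Taylor expansion therefore gives
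$$b_1\mathbb E[Zf(Z)]=-\mathbb E\Big[f'(Z)\sum_v\mu_v\ell_v^0\hat F_v\nu_v\Big]+o(1),$$
with the right side restricted to the event of Lemma 1.

Pair (13) with $\mu\ell$ and use $\mathcal L^\top\ell=0$. The quadratic remainder is bounded by (8), and $\|m(0)-m^G\|_\infty\prec|y_G|$. We find
$$|Nb_1^G\nu_v+\mu_v\ell_v\Delta_v|\prec\Xi_v+|y_G|+1/N .$$
By Lemma 1(c) and (15), this error is negligible on average.

On average over $v$, the product $\hat F_v\Delta_v$ equals $(m_v^G-\rho_c)(m_v^G-h_{n_c}(0,0))+o(1)$. Its limiting mean is $\mathrm{Var}\,m_o$. Lemma 4(a) now yields
$$\mathbb E[Zf(Z)]=\sigma^2\,\mathbb Ef'(Z)+o(1),$$
uniformly for bounded $\theta$. The characteristic function of $Z$ thus converges to $e^{-\sigma^2\theta^2/2}$. ∎

*Proof of Theorem 2.* Passing to a subsequence, fix graphs for which all the preceding conclusions hold, including $\sum_v\Xi_v\prec1$. Until the final rescaling we use only $|\nu|\le2N^{-1/3}$ and $\dot n=O(1/N)$.

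We begin with the activities. By (7) they obey (1) up to a drift $O(\eta)$ and a martingale with jumps $O(1/N)$. The martingale moves by more than $\eta$ in a unit time with probability exponentially small in $N$. We discard this event on all time intervals considered below.

Let $\mathcal V=\{|\xi|\le\kappa/2,\ |\zeta|\le\kappa^{3/2}\}$. In $\mathcal V$, equation (1) reads
$$\dot\xi=b_2\xi^2+O(\kappa^{5/2}),\qquad\dot\zeta=-\gamma_0\zeta+O(\kappa^2).$$
So after a reset the activities can leave $\mathcal V$ only through the side $\xi=\kappa/2$. The same holds for $\Pi\phi_s(x)$ when $\Pi x\in\mathcal V$.

Near the saddle-node, orbits of (1) approach a center manifold $\zeta=O(\xi^2)$ exponentially, while $\xi$ changes on the time scale $1/\kappa$. Under (S), for small $\kappa$, every orbit from the exit side therefore follows the loop and reaches the interior of the reset region in bounded time. For large $c$, each burst is thus followed by a reset in bounded time. By the strong Markov property it suffices to treat one passage, from an arbitrary reset configuration and starting time.

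Call the path $(\Pi\phi_s(X(t)))_{s\le T}$, computed at $n(t)$, the *forecast* at time $t$. Consider it at a reset, and put $s_0=3\gamma^{-1}\log(1/\kappa)$. Since $|\dot\xi|\le C\kappa^2$ and $y-\xi=o_c(1)$, we have $y_{s_0}\le-\kappa/6$. By Lemma 3(a), the function $-[6/\kappa+3b_2(s-s_0)]^{-1}$ is an upper barrier for $y_s$ on $[s_0,T]$. So the forecast stays in $\mathcal V$, and
$$\Theta\le-1/(4b_2T)\quad\text{at a reset.}\tag{19}$$

Let $\tau$ be the first time at which the forecast touches the exit side. By Lemma 3(b) and continuity, changing one coordinate of $x$ moves the forecast by $\prec1/N$. Up to $\tau$, every segment joining $X(t)$ to a neighboring configuration is therefore confined. As $\dot\xi>0$ in $\mathcal V$ for $\xi\ge\kappa/3$, we have $\Theta\ge\kappa/4$ at time $\tau$.

Apply the generator to $\Theta$ and expand each flip to second order. The first-order terms sum to $\dot y_T$, by the flow property. The second-order terms and $\dot n\,\partial_n\Theta$ are $\prec1/N$, by Lemma 3(b). Thus, up to $\tau$,
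$$d\Theta=\big[b_1^G\nu+b_2^G\Theta^2+O(|\Theta|^3+|\Theta\nu|+\nu^2+N^{-0.9})\big]dt+d\mathcal M.\tag{20}$$
The martingale $\mathcal M$ has jumps $\prec1/N$ and bracket $\Gamma\,dt/N$, where
$$\Gamma=\langle\pi,(N\nabla\Theta)^2\rangle+o(1)\prec1 .$$
At central configurations, Lemma 3(c) gives $\Gamma\le C$ and $|\Gamma-\Gamma_S|\le Ce^{-\gamma S}+o(1)$.

The burst itself occurs in $[\tau,\tau+T+1]$ with probability tending to one. To see this, take a fine grid of $O(T)$ times $s\le T$, including one at which the forecast touches the exit side. Follow the processes $\Pi\phi_{s-t}(X(\tau+t))$ for $t\le s$. Until one of them moves by $N^{-1/4}$, the remaining forecast stays in $\mathcal U$. Their drifts and brackets are then $\prec1/N$, by the same expansion. By Doob's inequality, with probability tending to one none of them moves that far. The activities therefore come within $o(1)$ of the exit side, and they cross it within a unit time.

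Now set $Y^N(s)=N^{1/3}\Theta$ at time $N^{1/3}s$. While $Y^N$ stays in a bounded interval, the configuration is central. The drift is then $b_1\lambda+b_2(Y^N)^2+o(1)$, the jumps vanish, and the bracket density is $\Gamma$.

For fixed $S$ and $t'$, the variables
$$\Gamma_S(X(t+t'))-\mathbb E[\Gamma_S(X(t+t'))\mid X(t)]$$
are bounded and are uncorrelated at lags above $t'$. This remains true after stopping in $t$. Their average over a time of order $N^{1/3}$ therefore vanishes. By Lemma 4(b), the bracket of $Y^N$ converges to $Ds$. The martingale convergence theorem [18] gives convergence to (3) up to exit from any bounded interval. Since $D>0$, the exit times converge as well.

It remains to control the two ends. We have $\Gamma\le C|Y^N|$ whenever $|Y^N|\ge1$. So on bounded intervals of $s$, (20) shows that $1/Y^N$ has drift at most $-b_2/2$ where $|Y^N|\ge M$, for large $M$. By optional stopping, the mean time from (19) to level $-M$ is $O(1/M)$. From level $M^2$, the probability of returning to $M$ before $\tau$ is $O(1/M)$. The mean time until that return or $\tau$ is $O(M^{-2})$. The same bounds hold for (3). Letting $N\to\infty$ and then $M\to\infty$ completes the proof. ∎

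*Proofs of Theorems 3 and 4.* We first bound the chance of a burst below $n_G$. Suppose that $-4\nu_0\le\nu\le-\nu_0$ during a time $t$, with $\nu_0\ge N^{-2/3}$. Put $z_0=\frac12\sqrt{b_1\nu_0/b_2}$, and suppose that initially $\Theta\le-z_0$. On $[-z_0,0]$ the drift in (20) is at most $-b_1\nu_0/2$.

Let $g(z)=e^z-1-z$ for $z\ge0$, and $g=0$ otherwise. Then $g''\le g'+1$. Take $\theta=c_1N\nu_0$ with $c_1$ small. The jumps of $\theta\Theta$ are $o(1)$, so $g(\theta(\Theta+z_0))$ has drift at most $C\theta^2/N$ while $\Theta\le0$. Optional stopping gives, for some $c_2>0$,
$$\mathbb P(\Theta\text{ reaches }-z_0/2\text{ within time }t)\le C\,tN\nu_0^2\exp(-c_2N\nu_0^{3/2}).\tag{21}$$

In Theorem 3 we have $\nu=(u-Z_N)N^{-1/2}$. By Theorem 1 we may restrict $|u-Z_N|$ to a compact subset of $(0,\infty)$. If $\nu<0$, then (19) and (21) exclude a burst before $\exp(N^{1/5})$. If $\nu>0$, repeat the last part of the proof of Theorem 2 with $N^{1/4}$ in place of $N^{1/3}$. The martingale now vanishes, leaving $\dot Y=b_1(u-Z_N)+b_2Y^2$. Its passage time is $\pi/\sqrt{b_1b_2(u-Z_N)}$. This proves Theorem 3.

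For Theorem 4, measure the rescaled time $s$ from the moment at which $n=n_G$, so that $\lambda(s)=\lambda_1s$. Apply (21) successively on intervals over which $|\nu|$ falls by a factor of four. At each stage $z_0$ halves, so each conclusion supplies the next initial condition. The stages last $3N\nu_0/\lambda_1$, and the resulting bounds are summable. Hence $Y^N\le0$ for all $s\le-M'$, with probability tending to one as $N\to\infty$ and then $M'\to\infty$.

Fix $M>M'$. From time $-M$ on, every subsequential limit $Y$ solves (3), and on the above event $Y(-M)\in[-\infty,0]$. Let $\tilde Y$ start from $-\infty$ at time $-M$ with the same noise. While $Y\le0$, the difference $V=Y-\tilde Y\ge0$ satisfies
$$\dot V=b_2V(2Y-V)\le-b_2V^2 .$$
Thus $V(-M')\le1/[b_2(M-M')]$. The law of the spike time is continuous in $Y(-M')\in[-\infty,0]$. Letting $M\to\infty$ and then $M'\to\infty$, we may therefore replace $Y$ by $\tilde Y$.

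Write $\tilde Y=-\psi'/(b_2\psi)$ and $s=-\vartheta x$, where $\vartheta=(b_1b_2\lambda_1)^{-1/3}$. Equation (3) becomes
$$-\psi_{xx}+x\psi+2\beta^{-1/2}W'(x)\,\psi=0,\qquad\psi(M/\vartheta)=0,$$
with $4/\beta=b_2^2D\vartheta^3$. By Sturm's theorem, there is no spike up to time $-\vartheta x$ exactly when this operator is positive on $[x,M/\vartheta]$ with Dirichlet conditions. As $M\to\infty$, its lowest eigenvalue converges in law to $x-\mathrm{TW}_\beta$ [14]. The limiting spike time is therefore $-\vartheta\,\mathrm{TW}_\beta$. Multiplying by $-\lambda_1$ proves Theorem 4. ∎

To summarize, under (F) and (S) and at large fixed mean degree, the bursts are escapes of one collective mode across the saddle-node. Equation (2) separates the two effects of finite size. Differences between the mean activities of neurons displace the critical point of a sample, while their temporal fluctuations trigger its bursts. The threshold $c_0$ is not optimized, and we do not claim that it lies below the value $c=10^3$ simulated in [1]. Whether the theorems hold at every mean degree remains open.
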